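\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}
\title{Minimax-Optimal Reconstruction of Sparse Signals from Compressive Measurements with Gaussian and Saturation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing error bounds for sparse recovery from noisy, clipped measurements deteriorate quickly as more measurements saturate, and it has not been known how much of this loss is unavoidable. In this paper, we determine the minimax reconstruction error for Gaussian sensing matrices up to absolute constants, jointly in the dimension, sparsity, number of measurements, signal norm, noise level, saturation threshold and confidence level. The result covers the whole range in which a signal stronger than the noise can be recovered to within a small fraction of the noise level. If a fraction of order $p$ of the $m$ measurements is unsaturated and the threshold exceeds the noise level $\sigma$, the optimal squared error at confidence $1-\delta$ is $\sigma^2[s\log(en/s)/(mp)+\log(1/\delta)/(mp^3)]$. For lower thresholds a third term appears, which we also determine. Our estimator runs in nearly linear time and needs no bound on the signal. We also show that $\ell_1$-penalized likelihood maximization cannot attain this rate with any regularization parameter.
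\end{abstract}

\section{Introduction}
In compressed sensing, a vector $x\in\R^n$ with at most $s$ non-zero entries is estimated from $m$ noisy linear measurements. For a standard Gaussian sensing matrix and noise of variance $\sigma^2$, the best possible squared error is of order $\sigma^2s\log(en/s)/m$, once $m$ exceeds a multiple of $s\log(en/s)$. A physical sensor, however, reports the nearest endpoint of its dynamic range whenever its input leaves that range. Such a saturated measurement is less informative than a linear one. We determine the resulting loss of accuracy.

\head{Problem statement:} We observe a matrix $A\in\R^{m\times n}$ with independent rows $a_i\sim\mathcal N(0,I_n)$, together with
\begin{equation}\label{eq:model}
y_i=\mathcal C(\ip{a_i}{x}+\sigma\xi_i),\qquad \mathcal C(z)=\max\{-\tau,\min\{z,\tau\}\},\qquad 1\le i\le m.
\end{equation}
The $\xi_i\sim\mathcal N(0,1)$ are independent of each other and of $A$. The signal $x$ is fixed and $s$-sparse, and $s$, $\sigma>0$ and $\tau>0$ are known. The goal is to estimate $x$ in the Euclidean norm $\|\cdot\|$. This is the forward model of Banerjee, Srivastava and Rajwade \cite{BSR}, with $A$, $\sigma$ and $\tau$ multiplied by $\sqrt m$. For a signal of norm $R$, the severity of saturation is measured by
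\[
p=p(R)=\min\Big\{1,\frac{\max\{\tau,\sigma\}}{\sqrt{R^2+\sigma^2}}\Big\}.
\]
When $\tau\ge\sigma$, this is the probability that a measurement is unsaturated, up to a constant factor.

\subsection{Previous Work}
Laska et al.\ \cite{Laska} either reject the saturated measurements or turn them into inequality constraints. Foucart and Needham \cite{FN} and Foucart and Li \cite{FL} give guarantees for constrained $\ell_1$ minimization. The `likelihood maximization' (\textsc{LM}) estimator of \cite{BSR} minimizes
\begin{equation}\label{eq:LM}
F_\lambda(w)=\lambda\|w\|_1+\sum_{|y_i|<\tau}\frac{(y_i-\ip{a_i}{w})^2}{2\sigma^2}
-\sum_{|y_i|=\tau}\log\Phi\Big(\frac{\sgn(y_i)\ip{a_i}{w}-\tau}{\sigma}\Big),
\end{equation}
where $\Phi$ and $\phi$ denote the standard normal distribution function and density. In our normalization, the main result there (Theorem 4) bounds the squared error by
\begin{equation}\label{eq:old}
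\frac{144\varrho\,\sigma^2s\log n}{\gamma^2m}\cdot\frac{(\sqrt{m_3}+C_1\sqrt{m_1+m_2})^2}{m}.
\end{equation}
Here $m_1+m_2$ and $m_3$ count the saturated and unsaturated measurements, $\varrho>2$, and $C_1$ depends on assumed bounds for the entries of $x$. In the proof, $\gamma$ is the restricted eigenvalue of the unsaturated rows of $A/\sqrt m$. Lower bounds are left as an open problem in \cite{BSR}.

In statistics, \eqref{eq:model} is a two-sided Tobit model. Jacobson and Zou \cite{JZ} bound the error of the one-sided Tobit lasso, again through a restricted eigenvalue of the uncensored rows. Related results cover censored least absolute deviations \cite{MvdG} and truncated regression with survival probability bounded below \cite{DRZ}. These works do not determine the optimal dependence on the amount of censoring.

Two recent papers are closest to ours. Abdalla, Freeman, Ramos and Taylor \cite{AFRT} show that the noiseless clipped measurement map has a lower Lipschitz constant of the sharp order $p^{3/2}$ on bounded sparse vectors, for small $p$ and $m\gtrsim p^{-1}\log(1/p)\,s\log(en/s)$. For effectively sparse vectors they need $p^{-3}$ in place of $p^{-1}$. Chen and Mazumdar \cite{CM} find the minimax rate for \emph{dense logistic} regression. They treat the direction and the norm separately and debias the norm with a quadratic statistic, and we use both ideas. To our knowledge, the minimax error for \eqref{eq:model} has not been determined before.

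Sec.~\ref{sec:main} describes the estimator and states the theorems. Sec.~\ref{sec:comp} compares them with the bounds above, and Sec.~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

\section{Main Method}\label{sec:main}
The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The map $H_d$ keeps the $d$ largest entries of a vector in magnitude and sets the others to zero. We write $\|w\|_{(d)}=\|H_d(w)\|$, and a sparsity level above $n$ is read as $n$. Fix $0<\delta\le1/100$ and put
\[
L=\log\frac1\delta,\qquad k=s\log\frac{en}{s}+L,\qquad \ell=s\log\Big(1+\frac{\sqrt{nL}}{s}\Big).
\]
Concavity of the logarithm and $1+\sqrt{nL}/s\le(1+n/s)(1+L/s)$ give
\begin{equation}\label{eq:ell}
(\log2)\min\{s,\sqrt{nL}\}\le\ell\le k.
\end{equation}
For the true signal, we write
\[
r=\|x\|,\quad \rho=\sqrt{r^2+\sigma^2},\quad \theta=x/\rho,\quad \nu=\sigma/\rho,\quad\text{so that }\|\theta\|^2+\nu^2=1.
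\]

\subsection{Estimator and its properties}
We call our method `sign pilot and refinement' (\textsc{SPR}). It uses four disjoint blocks $B_0,\dots,B_3$ of $M=\lfloor m/4\rfloor$ measurements each. If a formula below is undefined, it returns $0$. For a unit vector $v$ and a set $B$ of measurements, let
\[
D_B(v)=\frac{\sqrt{\pi/2}}{|B|}\sum_{i\in B}\big(\sgn y_i-\sgn\ip{a_i}{v}\big)a_i .
\]

\head{Step 1 (pilot):} Let $j_0=\lfloor\log_2M\rfloor$, and choose disjoint sets $B_{0,j}\subset B_0$ of sizes $M_j=\lfloor2^{-j}M\rfloor$ for $1\le j\le j_0$. Start from $\theta_{j_0+1}=0$. For $j=j_0,\dots,1$, set
\[
v_j=\theta_{j+1}/\|\theta_{j+1}\|,\qquad \theta_j=H_s\big(v_j+D_{B_{0,j}}(v_j)\big),
\]
taking $v_j$ to be the first basis vector $e_1$ if $\theta_{j+1}=0$. Put $\hat\theta=\theta_1$. This is binary iterative hard thresholding \cite{JLBB} on batches of doubling size. Matsumoto and Mazumdar \cite{MM} analyse that algorithm for noisy binary responses.

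\head{Step 2A (weak signal):} If $\|\hat\theta\|\le0.98$, return $\hat x=\sigma\hat\theta/(1-\|\hat\theta\|^2)^{1/2}$. Otherwise put $v=\hat\theta/\|\hat\theta\|$ and go to Step 2B or 2C.

\head{Step 2B ($\tau\ge\sigma$):} Let $U=\{i\in B_1:|y_i|<\tau\}$. Regress the sensing vectors on the measurements:
\[
\hat\mu=\frac{\sum_{i\in U}y_ia_i}{\|y_U\|^2},\qquad
\hat\Sigma=\frac1{|U|-1}\sum_{i\in U}(a_i-y_i\hat\mu)(a_i-y_i\hat\mu)^T.
\]
With $\Pi=I-vv^T$, $\beta_0=0$ and $T=\lceil\log_2(m\tau/\sigma)\rceil$, iterate
\begin{equation}\label{eq:iht}
\beta_{t+1}=H_{2s}\big(\Pi(I-\hat\Sigma)(v+\Pi\beta_t)\big),\qquad0\le t<T.
\end{equation}
Let $\hat u=(v+\Pi\beta_T)/\|v+\Pi\beta_T\|$. Return $\hat x=\hat r\hat u$, where $\hat r$ is the larger solution of $\hat r+\sigma^2/\hat r=1/\ip{\hat\mu}{\hat u}$.

Inverse regression is a classical tool for censored data \cite{Li,LST}, because selecting on $y_i$ does not bias a regression on $y_i$. Here the residual covariance has its smallest eigenvalue in the direction of $x$. We look for that direction by iterative hard thresholding \cite{BD} on the hyperplane $\ip{w}{v}=1$. This restriction removes the poorly conditioned radial direction from the sparse problem.

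\head{Step 2C ($\tau<\sigma$):} Put $D_l=D_{B_l}(v)$ for $l=1,2,3$. Let $J$ index the $d=\min\{n,4s+\lceil s^2/L\rceil\}$ largest entries of $D_3$ in magnitude. Let $\hat f$ be the unsaturated fraction of all $m$ measurements, and let $G=2\Phi-1$. Define
\[
\hat\nu^2=-2\ip{v}{D_1}-\ip{(D_1)_J}{(D_2)_J},\qquad
\hat\rho_1=\frac{\sigma}{\hat\nu},\qquad \hat\rho_2=\frac{\tau}{G^{-1}(\hat f)}.
\]
If $m\sigma^2L\le\tau\hat\rho_1\ell^2$, return $\hat x=\hat\rho_2\hat\theta$. Otherwise return $\hat x=\hat\rho_1\hat\theta$, without computing $\hat\rho_2$. The last term of $\hat\nu^2$ corrects for the error of the pilot. It is a sparse counterpart of the correction in \cite{CM}, guided by the theory of sparse quadratic functionals \cite{CCT,CCCTW}.

\medskip
Multiplying a vector by $\hat\Sigma$ costs $O(mn)$ operations. Hence \textsc{SPR} needs $O(mn\log(2+m\tau/\sigma))$ arithmetic operations and at most one evaluation of $G^{-1}$.

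\subsection{Theoretical Analysis}
With $p=p(R)$, define $\psi(R)=\psi_1+\psi_2+\psi_3$, where
\begin{equation}\label{eq:rate}
\psi_1=\sigma\sqrt{\frac{s\log(en/s)}{mp}},\quad
\psi_2=\sigma\sqrt{\frac{L}{mp^3}},\quad
\psi_3=\frac\sigma p\min\Big\{\frac{\ell}{mp},\sqrt{\frac{\sigma L}{\tau mp}}\Big\}.
\end{equation}

\head{Theorem 1 (upper bound):} There is an absolute constant $C_0$ with the following property. If $x$ is $s$-sparse and $m\,p(\|x\|)\ge C_0k$, then with probability at least $1-\delta$ the \textsc{SPR} estimator satisfies
\[
\|\hat x-x\|\le C\psi(\|x\|).
\]

\head{Theorem 2 (lower bound):} Let $2\le s\le n$, $m\ge1$ and $R>0$. For every estimator there is an $s$-sparse $x$ with $\|x\|\le R$ such that, with probability greater than $\delta$,
\[
\|\hat x-x\|\ge c\min\big\{R,\ \min\{\psi_1,\sigma\}+\psi_2+\psi_3\big\}.
\]

Let $\mathcal E^*(R)$ be the infimum of the errors that some estimator achieves with probability at least $1-\delta$ for every $s$-sparse $x$ with $\|x\|\le R$. The two bounds combine into our main result.

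\head{Theorem 3 (minimax error):} Let $2\le s\le n$ and $R,\sigma,\tau>0$. If $m\,p(R)\ge C_0k$, then
\[
\mathcal E^*(R)\asymp\min\{R,\psi(R)\}.
\]
If $m\,p(R)<C_0k$, then $\mathcal E^*(R)\ge c\min\{R,\sigma\}$.

\medskip
The last theorem shows that no sharper analysis of \textsc{LM} could give Theorem 1.

\head{Theorem 4 (suboptimality of \textsc{LM}):} Let $x$ have $s$ non-zero entries, each of magnitude $R/\sqrt s$. Put $p_0=\tau/R$, and assume that
\[
p_0\le\tfrac12,\qquad \frac1{p_0}\le m\le\frac{s}{300p_0^3},\qquad n\ge s+9mp_0.
\]
With probability at least $1-3e^{-cmp_0}$ over $A$, there is an $\varepsilon_0>0$ with the following property. For every $\xi\in\R^m$, all sufficiently small $\sigma$ (depending on $A$ and $\xi$), and all $\lambda\ge0$, no minimizer of \eqref{eq:LM} lies within $\varepsilon_0$ of $x$.

\head{Observations related to the bounds:} If $\tau\ge\sigma$, then $\psi_3\le\psi_2$, so
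\begin{equation}\label{eq:usual}
\psi^2\asymp\frac{\sigma^2s\log(en/s)}{mp}+\frac{\sigma^2\log(1/\delta)}{mp^3}.
\end{equation}
The first term is the error of ordinary compressed sensing with $mp$ measurements. The factor $p^{-3}$ is paid for only one parameter, the norm of $x$.

If $\tau<\sigma$, the norm can be read either from the frequency of noise-induced sign flips or from the number of unsaturated measurements. The first source is limited because a small sparse error in the direction imitates noise. The two sources give the two entries of the minimum in $\psi_3$. This term can dominate by a power of $s$. For example, fix $\delta$ and take $n=s^3$, $R=\sigma\sqrt s$, $\tau\le\sigma/k$ and $mp\asymp k\sqrt s$. Then $\psi_1+\psi_2\asymp\sigma s^{-1/4}$, whereas $\psi_3\asymp\sigma$.

\section{Comparison of Results}\label{sec:comp}
The comparisons here are analytical; we report no experiments.

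\head{Penalized likelihood:} Suppose that $\tau\ge\sigma$, $p\le1/4$ and $mp\ge C_0k$. Then $m_3\asymp mp$ with high probability. The vector $x$ belongs to the cone that defines $\gamma$, so
\[
\E\gamma\le\E\big[\ip{a_1}{x/r}^2\mathbf 1\{|y_1|<\tau\}\big]\le(p^2+\nu^2)p\le2p^3.
\]
By Markov's inequality, \eqref{eq:old} is at least $c\sigma^2s\log n/(mp^5)$ with probability at least $0.9$, \emph{even if $C_1$ is set to zero}. For $\delta=1/n$, the bound \eqref{eq:usual} is smaller by a factor of order at least $\min\{p^{-4},sp^{-2}\}$. It also needs no bounds on the entries of $x$ and no restricted eigenvalue assumption.

Theorem 4 separates the estimators themselves. Take $n=s^2$, $p_0=s^{-1/4}$ and $Cs^{5/4}\log s\le m\le s^{7/4}/300$, with $\delta$ fixed and $s$ large. As $\sigma\to0$, the error of \textsc{SPR} is $O(\sigma)$, while that of \textsc{LM} stays bounded away from zero, each with high probability. The scale $s/p_0^3$ agrees with the one in \cite{AFRT} for effectively sparse vectors.

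\head{Stability bounds:} The Lipschitz bound of \cite{AFRT} gives an error $O(\sigma p^{-3/2})$ for a decoder that searches over all sparse vectors. This does not decrease with $m$. Theorem 1 gives a consistent and efficient estimator, and its sample size condition has no factor $\log(1/p)$. On the other hand, the bound of \cite{AFRT} holds for all signals simultaneously and for adversarial noise, which ours does not.

\head{Binary regression:} For $s=n$, $\tau<\sigma=1\le R$ and $mp\ge n$, we have $\psi_3\le\psi_2$. At fixed $\delta$ our rate becomes $\sqrt{Rn/m}+\sqrt{R^3/m}$, the rate found in \cite{CM} for the logistic link. The example above shows that the sparse rate is not obtained by substituting $s\log(en/s)$ for $n$.

\section{Conclusion}\label{sec:concl}
We have found the minimax error of sparse recovery under Gaussian noise and saturation, together with a fast estimator that attains it. This improves the upper bound of \cite{BSR} and supplies lower bounds that hold for every estimator. Our analysis uses Gaussian sensing vectors, exact sparsity and a known upper bound $s$ on the sparsity. Relaxing these assumptions remains open. So does the exact rate for $mp<C_0k$, where we give only a lower bound.

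\section{Appendix}

\subsection{Standard tools}
A random variable $X$ is $b$-sub-Gaussian if $\E e^{tX}\le e^{t^2b^2/2}$ for all real $t$. A random vector is $b$-sub-Gaussian if its inner product with every unit vector is.

\head{Lemma L1:} Let $d\le n$ in (a) and (b), and let $t>0$.
\begin{enumerate}
\item[(a)] If $u$ is $d$-sparse, then $\|H_d(w)-u\|\le2\|w-u\|_{(2d)}$.
\item[(b)] Suppose $\ip Zu$ is $b$-sub-Gaussian for all $d$-sparse unit vectors $u$. With probability at least $1-e^{-t}$, $\|Z\|_{(d)}\le Cb\sqrt{d\log(en/d)+t}$. For a fixed set $J$ of at most $d$ indices, $\|Z_J\|\le Cb\sqrt{d+t}$ with the same probability.
\item[(c)] If $K\sim\mathrm{Bin}(M,q)$, then $|K-Mq|\le C(\sqrt{Mqt}+t)$ with probability at least $1-2e^{-t}$.
\item[(d)] Take $K\ge d+t$ independent $\mathcal N(0,\Sigma)$ vectors in $\R^d$, where $\Sigma\preceq I$. With probability at least $1-2e^{-t}$, their empirical second moment matrix is within $C\sqrt{(d+t)/K}$ of $\Sigma$ in operator norm.
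\item[(e)] For $K\ge d$, the least singular value of a $d\times K$ standard Gaussian matrix is at least $\sqrt K-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$.
\end{enumerate}
For (a), restrict $w$ to the union of the two supports, where $H_d(w)$ is still a best $d$-sparse approximation. Part (b) is a union bound over $1/2$-nets of coordinate spheres, and (c) is Bernstein's inequality. For (d) and (e), see \cite{V}.

\subsection{The sign pilot}
\head{Lemma 1:} Fix a unit vector $v$ and a set $B$ of $M'$ measurements. Let $\Delta=\theta-v$ and $q=\Pr(\sgn y_i\ne\sgn\ip{a_i}v)$. Let $K\sim\mathrm{Bin}(M',q)$ count these disagreements in $B$. Then
\begin{equation}\label{eq:q}
4q^2\le\nu^2+\|\Delta\|^2=-2\ip v\Delta\le\pi^2q^2,
\end{equation}
and
\begin{equation}\label{eq:D}
D_B(v)=\frac{K}{M'q}\Delta+Z.
\end{equation}
Conditionally on $K$, the vector $Z$ is $(C\sqrt K/M')$-sub-Gaussian and $\ip vZ$ is $(Cq\sqrt K/M')$-sub-Gaussian.

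\head{Proof:} Drop the index $i$. Put $\tilde a=(a,\xi)$, $\tilde v=(v,0)$ and $\tilde\theta=(\theta,\nu)$, so that $\sgn y=\sgn\ip{\tilde a}{\tilde\theta}$. By rotation invariance, the unit vectors $\tilde v,\tilde\theta$ form the angle $\pi q$. Hence
\[
\nu^2+\|\Delta\|^2=\|\tilde\theta-\tilde v\|^2=2-2\ip v\theta=4\sin^2(\pi q/2),
\]
which gives \eqref{eq:q}.

The summand $X=\sqrt{\pi/2}\,(\sgn y-\sgn\ip av)a$ has mean $\theta-v=\Delta$ and vanishes unless the signs disagree. Given disagreement, its mean is therefore $\Delta/q$. Project $\tilde a$ onto the plane spanned by $\tilde v,\tilde\theta$. Disagreement depends only on the direction of this projection. So conditioning on it changes neither the law of the length $\Lambda$ of the projection nor that of the orthogonal component $\tilde a_\perp$. On disagreement, for every unit vector $u$,
\[
|\ip Xu|\le\sqrt{2\pi}\big(\Lambda+|\ip{\tilde a_\perp}{(u,0)}|\big),\qquad
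|\ip Xv|\le\sqrt{2\pi}\,|\ip{\tilde a}{\tilde v-\tilde\theta}|\le Cq\Lambda.
\]
Thus, given disagreement, $X-\Delta/q$ is $C$-sub-Gaussian and its component along $v$ is $Cq$-sub-Gaussian. Given $K$, the vector $M'Z$ is a sum of $K$ independent copies of this vector. $\blacksquare$

\medskip
Suppose that $v=w/\|w\|$, or that $w=0$ and $v$ is any unit vector. Then $\|v-w\|=|1-\|w\||\le\|w-\theta\|+\nu$, so $\|\Delta\|\le2\|w-\theta\|+\nu$. By \eqref{eq:q},
\begin{equation}\label{eq:qw}
q\le\nu+\|w-\theta\|.
\end{equation}

\head{Lemma 2:} If $m\ge8$, then with probability at least $1-2\delta^2$,
\begin{equation}\label{eq:pilot}
\|\hat\theta-\theta\|\lesssim\sqrt{\nu k/m}+k/m.
\end{equation}

\head{Proof:} Let $E_j=\|\theta_j-\theta\|$, $b_j=2^j(k+j)/M$ and $V_j=\sqrt{\nu b_j}+b_j$. At stage $j$, condition on the earlier batches. Lemma L1(a), \eqref{eq:D} and $\|\Delta\|\le\pi q$ give
\[
E_j\le2\pi|K/M_j-q|+2\|Z\|_{(2s)}.
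\]
Apply L1(c) and then L1(b), with $t=2L+j$. Since $M_j\ge2^{-j-1}M$, we obtain $E_j\lesssim\sqrt{qb_j}+b_j$ except with probability $3\delta^2e^{-j}$. These probabilities sum to at most $2\delta^2$. By \eqref{eq:qw}, there is an absolute $C'\ge1$ with
\[
E_j\le C'\big(V_j+\sqrt{E_{j+1}b_j}\big).
\]
We claim that $E_j\le9C'^2V_j$. This holds at the start, since $E_{j_0+1}\le1\le b_{j_0+1}$. If it holds for $j+1$, then $V_{j+1}\le4V_j$ and $b_j\le V_j$ give $E_j\le(C'+6C'^2)V_j\le9C'^2V_j$. The case $j=1$ is \eqref{eq:pilot}. $\blacksquare$

\subsection{Proof of Theorem 1: Upper Bound on the Reconstruction Error}
Write $p=p(r)$ and $N=mp\ge C_0k$, where $C_0$ is sufficiently large. Below, each concentration bound is applied with failure probability at most $2\delta^2$. There are fewer than $50$ applications, so the total failure probability is at most $100\delta^2\le\delta$. We repeatedly use $\sigma\sqrt{k/N}\le\psi_1+\psi_2$.

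Condition on a pilot that satisfies \eqref{eq:pilot}. Then $\|\hat\theta-\theta\|\le C\sqrt{k/m}\le0.01$.

\subsubsection{Step 2A}
Both $\theta$ and $\hat\theta$ lie in the ball of radius $0.99$. The map $w\mapsto\sigma w/(1-\|w\|^2)^{1/2}$ is $C\sigma$-Lipschitz on this ball and sends $\theta$ to $x$. Hence $\|\hat x-x\|\lesssim\sigma\sqrt{k/m}\le\psi(r)$.

In the other two cases, put $u=x/r$, $\alpha=\ip\theta v$ and $h=\theta-\alpha v$. Since $\|\hat\theta\|>0.98$,
\begin{equation}\label{eq:strong}
\|\theta\|\ge\alpha\ge0.97,\quad\nu\le\tfrac14,\quad r\ge3\sigma,\quad\|h\|\le0.01,\quad\|v-u\|\lesssim\sqrt{k/m}.
\end{equation}
The last bound uses the elementary inequality
\begin{equation}\label{eq:normalize}
\big\|w/\|w\|-w'/\|w'\|\big\|\le2\|w-w'\|/\|w'\|.
\end{equation}

\subsubsection{Step 2B}
Here $p=\min\{1,\tau/\rho\}\ge\nu$.

\head{Conditional distribution.} Let $\zeta_i=(\ip{a_i}x+\sigma\xi_i)/\rho\sim\mathcal N(0,1)$. The vector $a_i-\zeta_i\theta$ is independent of $\zeta_i$ and has law $\mathcal N(0,\Sigma)$, where $\Sigma=I-\theta\theta^T$. The event $p/2<|\zeta_i|<p$ has probability at least $cp$ and implies $|y_i|<\tau$. So L1(c) gives
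\begin{equation}\label{eq:U}
K:=|U|-1\ge cN,\qquad\|y_U\|\ge c\rho p\sqrt N.
\end{equation}
Condition on values $(\zeta_i)_{i\in B_1}$ for which \eqref{eq:U} holds. The rows $a_i$, $i\in U$, are then independent with laws $\mathcal N(y_i\theta/\rho,\Sigma)$. Multiply the matrix of these rows on the left by an orthogonal matrix with first row $y_U^T/\|y_U\|$. This shows that
\[
\hat\mu\sim\mathcal N\big(\theta/\rho,\Sigma/\|y_U\|^2\big),\qquad\hat\Sigma=\frac1K\sum_{l=1}^Kw_lw_l^T,
\]
where the $w_l\sim\mathcal N(0,\Sigma)$ are independent of each other and of $\hat\mu$.

\head{The direction.} Define
\[
b=\frac{\alpha\theta+\nu^2v}{\alpha^2+\nu^2}=v+\beta,\qquad\beta=\frac{\alpha h}{\alpha^2+\nu^2}.
\]
The vector $\beta$ is $2s$-sparse and orthogonal to $v$, and $\|\beta\|\le1$. From $\Sigma\theta=\nu^2\theta$ and $\Sigma v=v-\alpha\theta$, we get $\Sigma b=\nu^2v/(\alpha^2+\nu^2)$. Therefore
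\begin{equation}\label{eq:orth}
\Pi\Sigma b=0,\qquad b^T\Sigma b\le2\nu^2.
\end{equation}

Let $\Gamma=\Pi-\Pi\hat\Sigma\Pi$. Its mean is $hh^T$, which has norm at most $10^{-4}$. Apply L1(d) to the vectors $\Pi w_l$ restricted to each set of $8s$ coordinates, and take a union bound. Since $K\ge cC_0k$, every principal submatrix of $\Gamma$ of order at most $8s$ has norm at most $1/4$.

By \eqref{eq:orth}, $\ip{w_l}b$ is independent of $\Pi w_l$. Given all the $\Pi w_l$, the vector $\Pi\hat\Sigma b$ is thus centered Gaussian with covariance $(b^T\Sigma b/K)\Pi\hat\Sigma\Pi$. On the preceding event, its variance along every $4s$-sparse unit vector is at most $3\nu^2/K$. So L1(b) gives $\|\Pi\hat\Sigma b\|_{(4s)}\lesssim\nu\sqrt{k/N}$.

The argument of $H_{2s}$ in \eqref{eq:iht} equals $\beta+\Gamma(\beta_t-\beta)-\Pi\hat\Sigma b$. By L1(a),
\[
\|\beta_{t+1}-\beta\|\le\tfrac12\|\beta_t-\beta\|+C\nu\sqrt{k/N}.
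\]
Since $2^{-T}\le\sigma/(m\tau)\le\nu/N$, it follows that $\|v+\Pi\beta_T-b\|\lesssim\nu\sqrt{k/N}$. Moreover,
\[
b=\frac{\alpha\|\theta\|+\nu^2}{\alpha^2+\nu^2}\,u+\frac{\nu^2}{\alpha^2+\nu^2}(v-u),
\]
and the first coefficient is at least $1$. By \eqref{eq:strong} and \eqref{eq:normalize},
\begin{equation}\label{eq:dir}
\|\hat u-u\|\le C\nu\sqrt{k/N}\le\nu.
\end{equation}

\head{The norm.} The vector $\hat u$ is independent of $\hat\mu$. As $\|\Sigma^{1/2}u\|=\nu$, \eqref{eq:dir} gives $\|\Sigma^{1/2}\hat u\|\le2\nu$. A one-dimensional Gaussian tail bound and \eqref{eq:U} now yield
\[
\big|\rho\ip{\hat\mu}{\hat u}-\|\theta\|\big|\le\|\hat u-u\|+\frac{C\rho\nu\sqrt L}{\|y_U\|}
\le C\nu\Big(\sqrt{\frac kN}+\frac1p\sqrt{\frac LN}\Big)=:\varepsilon.
\]
We have $\rho\varepsilon\lesssim\psi(r)$, and $\varepsilon\le C/\sqrt{C_0}$ because $\nu\le p$. Since $\rho/\|\theta\|=r+\sigma^2/r$,
\[
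\big|1/\ip{\hat\mu}{\hat u}-(r+\sigma^2/r)\big|\le2\rho\varepsilon\le r/10.
\]
In particular $1/\ip{\hat\mu}{\hat u}>2.5\sigma$, so $\hat r$ exists and exceeds $2\sigma$. The function $t+\sigma^2/t$ has derivative at least $3/4$ on $[2\sigma,\infty)$, whence $|\hat r-r|\lesssim\rho\varepsilon$. Together with \eqref{eq:dir}, this gives $\|\hat x-x\|\le|\hat r-r|+r\|\hat u-u\|\lesssim\psi(r)$.

\subsubsection{Step 2C}
Here $p=\nu$, and \eqref{eq:pilot} becomes
\begin{equation}\label{eq:pilotC}
\|\hat\theta-\theta\|\le C\nu\sqrt{k/N}\le\nu.
\end{equation}
Let $\Delta=\theta-v$. Its support $S$ has at most $2s$ elements. By \eqref{eq:q} and \eqref{eq:qw},
\[
q\asymp\nu,\qquad\|\Delta\|^2\le-2\ip v\Delta\lesssim\nu^2,\qquad\nu^2=-2\ip v\Delta-\|\Delta\|^2.
\]
Write $D_l=\kappa_l\Delta+Z_l$ as in \eqref{eq:D}. By L1(c), $|\kappa_l-1|\le C\sqrt{L/N}\le1/2$ for $l=1,2,3$. Condition on such values of the $\kappa_l$. The $Z_l$ are then independent and $(C\nu/\sqrt N)$-sub-Gaussian, and $\ip v{Z_1}$ is $(C\nu^2/\sqrt N)$-sub-Gaussian. The error $\hat\nu^2-\nu^2$ has three parts.

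\head{Term 1 (linear part).} The bounds just listed give $|\ip v{D_1-\Delta}|\lesssim\nu^2\sqrt{L/N}$.

\head{Term 2 (selected coordinates).} The difference $\ip{(D_1)_J}{(D_2)_J}-\|\Delta_J\|^2$ equals
\[
(\kappa_1\kappa_2-1)\|\Delta_J\|^2+\kappa_1\ip{\Delta_J}{Z_2}+\kappa_2\ip{\Delta_J}{Z_1}+\ip{(Z_1)_J}{Z_2}.
\]
The set $J$ depends only on block $B_3$, so the first three summands are $O(\nu^2\sqrt{L/N})$. By L1(b), $\|(Z_1)_J\|\lesssim\nu\sqrt{(d+L)/N}$. Conditioning also on $Z_1$, the last summand is $O(\nu^2(\sqrt{dL}+L)/N)$. By the choice of $d$ and \eqref{eq:ell},
\[
\sqrt{dL}\lesssim\min\{s,\sqrt{nL}\}+L\lesssim\ell+L.
\]

\head{Term 3 (omitted coordinates).} This term is $\|\Delta_{J^c}\|^2$, which vanishes if $d=n$. Suppose that $d<n$. Then $d\ge4s$, so $J\setminus S$ has at least $d/2$ elements, and $D_3=Z_3$ on these. Every entry of $D_3$ outside $J$ therefore has square at most $(2/d)\|Z_3\|_{(d)}^2$. Consequently
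\[
\kappa_3\|\Delta_{J^c}\|\le\|(D_3)_{S\setminus J}\|+\|(Z_3)_S\|\le\sqrt{4s/d}\,\|Z_3\|_{(d)}+\|(Z_3)_S\|.
\]
By L1(b), $\|\Delta_{J^c}\|^2\lesssim\nu^2(s\log(en/d)+L)/N$. Since $s^2/L\le d<n$, we have $s<\sqrt{nL}$ and $s\log(en/d)\le s\log(enL/s^2)\lesssim\ell$.

\head{Choice between the two estimates.} Put $\varepsilon_1=\ell/N\le1/C_0$ and $\varepsilon_2=\sqrt{\rho L/(m\tau)}$. The three bounds give $|\hat\nu^2/\nu^2-1|\lesssim\sqrt{L/N}+\varepsilon_1$. Hence $\rho/2\le\hat\rho_1\le2\rho$ and
\[
|\hat\rho_1/\rho-1|\lesssim\sqrt{L/N}+\varepsilon_1.
\]
Next, $m\hat f\sim\mathrm{Bin}(m,G(\tau/\rho))$, where $\tau/\rho\le1/4$. The function $G$ is bi-Lipschitz on $[0,1]$, and $G(0)=0$. So L1(c), applied without any conditioning, gives $|\hat\rho_2/\rho-1|\lesssim\varepsilon_2$ provided that $\varepsilon_2$ is below a small absolute constant.

Note that $\varepsilon_2^2/\varepsilon_1^2=m\sigma^2L/(\tau\rho\ell^2)$. If the rule selects $\hat\rho_2$, then $\varepsilon_2\le\sqrt2\varepsilon_1\le\sqrt2/C_0$, so the proviso holds. If it selects $\hat\rho_1$, then $\varepsilon_1\le\sqrt2\varepsilon_2$. In both cases the selected value $\hat\rho$ satisfies
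\[
|\hat\rho-\rho|\lesssim\rho\sqrt{L/N}+\rho\min\{\varepsilon_1,\varepsilon_2\}=\psi_2+\psi_3.
\]
By \eqref{eq:pilotC}, $\|\hat x-x\|\le|\hat\rho-\rho|\,\|\hat\theta\|+\rho\|\hat\theta-\theta\|\lesssim\psi(r)$. $\blacksquare$

\subsection{Proof of Theorem 2: Lower Bound on the Reconstruction Error}
Now $p=p(R)$. It suffices to prove the three lower bounds $c\min\{\psi_2,R\}$, $c\min\{\psi_1,\sigma,R\}$ and $c\min\{\psi_3,R\}$ separately. Let $P_x$ be the law of one pair $(a,y)$, and let $g=\ip a{e_1}$.

\subsubsection{A bound on the Kullback--Leibler divergence}
Let $W_u$ be the law of $\mathcal C(u+\sigma\xi)$, for real $u$. If every point between $u$ and $u'$ has modulus at least $w$, then
\begin{equation}\label{eq:KL}
\KL(W_u\|W_{u'})\le C\frac{(u-u')^2}{\sigma^2}\exp\Big(-\frac{(w-\tau)_+^2}{4\sigma^2}\Big).
\end{equation}
To see this, expand the negative log-likelihood about $u$ with integral remainder. The linear term has mean zero under $W_u$. At a point $z$, the second derivative is $\sigma^{-2}$ if $|y|<\tau$, and $\sigma^{-2}f((\pm z-\tau)/\sigma)$ if $y=\pm\tau$. Here
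\[
f(t)=\frac{\phi(t)}{\Phi(t)}\Big(t+\frac{\phi(t)}{\Phi(t)}\Big)=1-\operatorname{Var}(\xi\mid\xi\le t)\le1.
\]
This proves \eqref{eq:KL} for $w\le\tau$. For $w>\tau$, assume by symmetry that $u,u'\ge w$. Then $W_u(y\ne\tau)\le e^{-(w-\tau)^2/(2\sigma^2)}$, and $f(t)\le Ce^{-t^2/4}$ for $t\ge0$. These two facts give \eqref{eq:KL}.

For $b\ge\sigma$ and $j\in\{0,2\}$, bounding either the exponential or the density of $g$ by $1$ shows that
\begin{equation}\label{eq:int}
\E\Big[|g|^j\exp\Big(-\frac{(R|g|/2-b)_+^2}{4\sigma^2}\Big)\Big]\lesssim\min\{1,b/R\}^{j+1}.
\end{equation}
We also have $\min\{1,(\tau+\sigma)/R\}\lesssim p$.

\subsubsection{The term $\psi_2$}
Take $x=Re_1$ and $x'=(R-t)e_1$, with $t=\min\{c\psi_2,R/2\}$. By \eqref{eq:KL} and \eqref{eq:int} with $j=2$,
\[
\KL(P_x^m\|P_{x'}^m)\le Cmp^3t^2/\sigma^2\le L/2
\]
for small $c$. The Bretagnolle--Huber inequality \cite{T} states that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$. So for one of the two signals, the estimation error is at least $t/2$ with probability at least $\sqrt\delta/4>\delta$.

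\subsubsection{The term $\psi_1$}
We may assume that $s\log(en/s)$ exceeds a large constant, since otherwise $\psi_1\lesssim\psi_2$. There is a $1/2$-separated set $\mathcal H$ of $(s-1)$-sparse vectors in the unit ball, supported in $\{2,\dots,n\}$, with $\log|\mathcal H|\ge cs\log(en/s)$. For $n-1\ge4(s-1)$ this is the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart}. Otherwise a volume argument gives $2^{s-1}$ such points on a fixed support.

Let $x_0=Re_1/2$ and $x_h=x_0+th$ for $h\in\mathcal H$, where $t=\min\{c\psi_1,\sigma,R/2\}$. We can write $\ip a{x_h-x_0}=t\|h\|g'$, with $g'\sim\mathcal N(0,1)$ independent of $g$. Apply \eqref{eq:KL} with $w=R|g|/2-\sigma|g'|$. Then apply \eqref{eq:int}, conditionally on $g'$, with $j=0$ and $b=\tau+\sigma+\sigma|g'|$. For small $c$, this gives
\[
\KL(P_{x_h}^m\|P_{x_0}^m)\le\frac{Cmpt^2}{\sigma^2}\E\big[g'^2(1+|g'|)\big]\le\tfrac14\log|\mathcal H|.
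\]
By Fano's inequality, for some $h$ the error is at least $t/4$ with probability at least $3/4-\log2/\log|\mathcal H|\ge1/2$.

\subsubsection{The term $\psi_3$}
If $\tau\ge\sigma$, then $\psi_3\le\psi_2$. If $R<\sigma$, then $p\ge1/\sqrt2$, and
\[
\min\{\psi_3,R\}\le\min\{2\sigma k/m,R\}\le\min\{\sigma\sqrt{2k/m},R\}\lesssim\min\{\psi_1+\psi_2,R\}.
\]
Both cases follow from the previous bounds. So assume that $\tau<\sigma\le R$, in which case $p\asymp\sigma/R$.

We hide a change of the norm behind a random sparse perturbation. The prior and the second moment method come from sparse signal detection \cite{Baraud,ITV}. The additional task is to measure how much of the perturbation remains visible after clipping. For a small absolute constant $c_*\le1/4$, put
\[
\eta=c_*\min\Big\{1,\frac\ell{mp},\sqrt{\frac{RL}{m\tau}}\Big\},\quad\omega=\sigma\sqrt{1+\eta},\quad d=\min\{s-1,\lfloor\sqrt{nL}\rfloor\}.
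\]
Then $R\eta\asymp\min\{R,\psi_3\}$. For each $d$-element set $S\subset\{2,\dots,n\}$, let
\[
x_0=\frac R2e_1,\qquad x_S=\sqrt{1+\eta}\,x_0+h_S,\qquad h_S=\sigma\sqrt{\eta/d}\;\mathbf 1_S.
\]
These signals are $s$-sparse and have norm at most $R$, and $\|x_S-x_0\|\ge R\eta/5$.

Let $u=Rg/(2\sigma)$; its density is at most $\sigma/R$. Under $P_{x_0}$ we have $y=\mathcal C(\sigma(u+\xi))$. Under $P_{x_S}$,
\begin{equation}\label{eq:alt}
y=\mathcal C(\omega(u+\zeta)),
\end{equation}
where $\zeta=(\ip a{h_S}+\sigma\xi)/\omega$ is standard normal and independent of $u$. Let $Q$ be the law of $(a,y)$ when \eqref{eq:alt} holds with a standard normal $\zeta$ that is independent of all of $a$. Let $\bar P$ be the average of $P_{x_S}^m$ over $S$.

\head{Claim 1:} $1+\chi^2(Q^m\|P_{x_0}^m)\le e^{L/8}$.

\head{Proof:} Let $t=\tau/\sigma<1$. Given $a$, the variable $y/\sigma$ has density $\kappa\phi(\kappa w-u)$ for $w\in(-t,t)$ and atoms of masses $\Phi(\pm u-\kappa t)$. Here $\kappa=1$ under $P_{x_0}$, and $\kappa=\sigma/\omega\in[1-\eta,1]$ under $Q$. For $0<\kappa\le1$, the $\kappa$-derivative of the density has modulus at most $2e^{2|u|}\phi(u)$. The derivatives of the masses have modulus at most $te^{|u|}\phi(u)$. At $\kappa=1$, the density and both masses are at least $\phi(|u|+2)=e^{-2|u|-2}\phi(u)$. So the conditional $\chi^2$ divergence is at most $Ct\eta^2e^{6|u|}\phi(u)$. Integrating over $u$ gives $\chi^2(Q\|P_{x_0})\le C\eta^2\tau/R\le Cc_*^2L/m$. The claim follows because $1+\chi^2$ is multiplicative over independent observations. $\blacksquare$

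\head{Claim 2:} $1+\chi^2(\bar P\|Q^m)\le e^{L/8}$.

\head{Proof:} Let $\mathsf h_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Mehler's formula states that a standard normal pair with correlation $\varrho\in(-1,1)$ has density $\sum_j\varrho^j\mathsf h_j(z)\mathsf h_j(z')$ with respect to an independent pair, the series converging in $L^2$. Apply it to $\ip a{h_S}/\|h_S\|$ and $\zeta$, with $\varrho=\|h_S\|/\omega$. Taking the conditional expectation given the observed data, we obtain
\[
\frac{dP_{x_S}}{dQ}=\sum_{j\ge0}\varrho^j\,\mathsf h_j\Big(\frac{\ip a{h_S}}{\|h_S\|}\Big)\E_Q[\mathsf h_j(\zeta)\mid u,y].
\]
Under $Q$, the last $n-1$ coordinates of $a$ are independent of $(u,y)$. Hence
\begin{equation}\label{eq:mehler}
\E_Q\Big[\frac{dP_{x_S}}{dQ}\frac{dP_{x_{S'}}}{dQ}\Big]=1+\sum_{j\ge1}b_j\Big(\frac{\ip{h_S}{h_{S'}}}{\omega^2}\Big)^j,\quad b_j=\E_Q\big[\E_Q[\mathsf h_j(\zeta)\mid u,y]^2\big].
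\end{equation}

We next show that each $b_j$ with $j\ge1$ carries a factor $p$. Work conditionally on $u$, and suppose first that $|u|>1$. The event $B=\{y=\tau\sgn u\}$ has probability at least $1/2$, and $B^c\subset\{|u|\le1+|\zeta|\}$. Since $\mathsf h_j(\zeta)$ has mean zero,
\[
(\E[\mathsf h_j\mathbf 1_B])^2=(\E[\mathsf h_j\mathbf 1_{B^c}])^2\le\Pr(B)\,\E[\mathsf h_j^2\mathbf 1_{B^c}].
\]
Using Jensen's inequality on $B^c$, we get $\E[\E[\mathsf h_j\mid y]^2]\le2\E[\mathsf h_j^2\mathbf 1\{|u|\le1+|\zeta|\}]$. For $|u|\le1$, this bound follows from Jensen's inequality alone. Now integrate over $u$ and use $\E[\zeta^2\mathsf h_j(\zeta)^2]=2j+1$:
\[
b_j\le\frac{4\sigma}R\,\E\big[\mathsf h_j(\zeta)^2(1+|\zeta|)\big]\le\frac{4\sigma}R\big(1+\sqrt{2j+1}\big).
\]

We have $0\le\ip{h_S}{h_{S'}}/\omega^2\le\eta|S\cap S'|/d\le1/4$. So the expectation in \eqref{eq:mehler} is at most $1+Cp\eta|S\cap S'|/d$. Put $\mu=Cmp\eta/d$, and let $S,S'$ be independent and uniform. The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial variable \cite{Hoeffding}. Therefore
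\[
1+\chi^2(\bar P\|Q^m)\le\E e^{\mu|S\cap S'|}\le\exp\Big(\frac{d^2}{n-1}(e^\mu-1)\Big).
\]
This is at most $e^{L/8}$ if $\mu\le\log(1+nL/(16d^2))$. Since $\frac12\min\{s,\sqrt{nL}\}\le d\le\min\{s,\sqrt{nL}\}$,
\[
d\log\Big(1+\frac{nL}{16d^2}\Big)\ge\frac d{16}\log\Big(1+\frac{\sqrt{nL}}d\Big)\gtrsim\ell.
\]
As $d\mu\le Cc_*\ell$, the condition holds for small $c_*$. $\blacksquare$

\medskip
Suppose that some estimator had error less than $R\eta/10$ with probability at least $1-\delta$, at $x_0$ and at every $x_S$. The event $E=\{\|\hat x-x_0\|\ge R\eta/10\}$ would satisfy $P_{x_0}^m(E)\le\delta$ and $\bar P(E)\ge1/2$. The Cauchy--Schwarz inequality, with Claim 2 and then Claim 1, gives
\[
Q^m(E)\ge\tfrac14e^{-L/8},\qquad P_{x_0}^m(E)\ge e^{-L/8}Q^m(E)^2\ge\tfrac1{16}e^{-3L/8}.
\]
The last quantity exceeds $\delta=e^{-L}$ because $L\ge\log100$. This contradiction completes the proof of Theorem 2. $\blacksquare$

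\subsection{Proof of Theorem 3: The Minimax Error}
The function $p(R)$ is non-increasing and $\psi(R)$ is non-decreasing. Suppose that $m\,p(R)\ge C_0k$. Theorem 1 then gives error $C\psi(R)$ throughout the class, and the zero estimator gives error $R$. Also $\psi_1\le\sigma$, so Theorem 2 gives the matching lower bound. If $m\,p(R)<C_0k$, then $\psi_1+\psi_2\ge\sigma\sqrt{k/(mp)}\ge\sigma/\sqrt{C_0}$, and Theorem 2 gives $\mathcal E^*(R)\ge c\min\{R,\sigma\}$. $\blacksquare$

\subsection{Proof of Theorem 4: Suboptimality of \textsc{LM}}
Let $U=\{i:|\ip{a_i}x|<\tau\}$. Each index lies in $U$ with probability at most $0.8p_0$, and satisfies $\tau<|\ip{a_i}x|\le2\tau$ with probability at least $cp_0$. So, except with probability $2e^{-cmp_0}$, we have $|U|\le mp_0$, and the index $i_0\notin U$ that minimizes $|\ip{a_i}x|$ is unique and satisfies $\tau<|\ip{a_{i_0}}x|\le2\tau$.

Fix $\lfloor9mp_0\rfloor\ge8mp_0$ columns outside the support of $x$. They are independent of $Ax$. Their restriction to the at most $2mp_0$ rows in $U\cup\{i_0\}$ has least singular value at least $\sqrt{mp_0}$, except with probability $e^{-cmp_0}$, by L1(e). Hence there is a vector $h$ supported on these columns with
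\[
\ip{a_i}h=\ip{a_i}x\ \ (i\in U),\qquad\ip{a_{i_0}}h=2\ip{a_{i_0}}x,\qquad\|h\|\le\frac{\tau\sqrt{mp_0+16}}{\sqrt{mp_0}}\le5\tau.
\]
It follows that $\|h\|_1\le15\tau\sqrt{mp_0}=15R\sqrt{mp_0^3}<R\sqrt s=\|x\|_1$.

Define the least saturation margin
\[
\mathcal M(w)=\min_{i\notin U}\big(\sgn(\ip{a_i}x)\ip{a_i}w-\tau\big).
\]
For small $t>0$, the vector $z=t(h-x)$ satisfies
\[
\ip{a_i}z=0\ \ (i\in U),\qquad\|x+z\|_1<\|x\|_1,\qquad\mathcal M(x+z)>\mathcal M(x)>0.
\]
By continuity, there are $\varepsilon_0>0$ and $0<\mu_1<\mu_2$ such that every $w$ with $\|w-x\|\le\varepsilon_0$ satisfies $\|w+z\|_1<\|w\|_1$, $\mathcal M(w)\le\mu_1$ and $\mathcal M(w+z)\ge\mu_2$.

Fix $\xi$. For all small $\sigma$, the unsaturated measurements are exactly those in $U$, and $\sgn y_i=\sgn\ip{a_i}x$ for $i\notin U$. Replacing $w$ by $w+z$ then leaves the quadratic part of \eqref{eq:LM} unchanged and does not increase the penalty. Thus, for every $\lambda\ge0$ and every such $w$,
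\[
F_\lambda(w+z)-F_\lambda(w)\le-m\log\Phi(\mu_2/\sigma)+\log\Phi(\mu_1/\sigma).
\]
The right side is negative for small $\sigma$, since $\log\Phi(\mu_2/\sigma)/\log\Phi(\mu_1/\sigma)\to0$. So no such $w$ minimizes $F_\lambda$. $\blacksquare$

\end{document}
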